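# Weights Matter: Worst-Case Coverage of Recency-Weighted Adaptive Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much coverage Adaptive Conformal Inference (ACI) can lose when it averages past errors. Gibbs and Candès proposed such an update for arbitrary weights that increase with recency, and Sanchela and Anand proved that exponential weights retain the target miscoverage $\alpha$. We show that this guarantee fails for the full class, and determine what replaces it when $\alpha<1/2$ and the step size tends to zero. Write $G(r)=r+(1-r)\ln(1-r)$. On arbitrary data, the worst long-run miscoverage is exactly the root of $G(r)=\alpha$. For smoothed conformal sets on exchangeable data, with weights fixed in advance, it is exactly the positive root of $G(r)=\alpha r$. This root is below $2\alpha$ and is asymptotic to $2\alpha$ for small $\alpha$. At a nominal coverage of 90%, the two worst cases are 58.8% and 81.3%. In the exchangeable setting, weights that react to past errors have expected long-run miscoverage at most $\sqrt{\alpha/\ln 2}$, and this is sharp as $\alpha\to0$.

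## 1 Introduction

Prediction intervals support operational decisions only if they cover at the advertised rate. ACI (Gibbs & Candès, 2021) secures this rate in the long run on every data stream. It lowers its working miscoverage level after each miss and raises it after each success.

A single miss is a noisy signal, so it is natural to feed back a recent miss rate instead. Gibbs and Candès proposed this too, allowing any increasing weights that sum to one, but they analysed only the unweighted update. Sanchela & Anand (2026) make error weighting their main tool for local calibration. They note that the coverage of weighted ACI had been left unresolved, and their Proposition 3 establishes the Global Calibration Requirement (GCR) for exponential weights.

Two questions remain. How far does this guarantee extend over the class originally proposed? And is weighting at least harmless on exchangeable data, where no adaptation is needed? For $\alpha<1/2$ and step size $\gamma$, our contributions are the following.

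1. We give a finite-sample coverage bound for all increasing weights and all streams. A moving average that is reset periodically attains it as $\gamma\to0$ (Proposition 1).
2. Our main result concerns smoothed conformal sets on exchangeable data. Increasing weights that are fixed in advance have long-run miscoverage at most $\rho_E+2\sqrt\gamma/\alpha$, for an explicit $\rho_E<2\alpha$ (Proposition 2). For every $\gamma\in(0,1)$, some fixed schedule of moving averages comes arbitrarily close to $\rho_E$ with high probability (Proposition 3).
3. In the same setting, increasing weights that depend on past errors can do much worse. We find the leading term of their worst expected miscoverage as $\gamma\to0$ and then $\alpha\to0$ (Proposition 4).

| Stream | Increasing weights | Worst miscoverage as $\gamma\to0$ | As $\alpha\to0$ | At $\alpha=0.1$ |
|---|---|---|---|---|
| Exchangeable | Prescribed | $\rho_E$ | $\sim2\alpha$ | $0.187$ |
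| Exchangeable | Adaptive | $\le\sqrt{\alpha/\ln2}$, in expectation | $\sim\sqrt{\alpha/\ln 2}$ | $\le0.380$ |
| Arbitrary | Either | $\rho_A$ | $\sim\sqrt{2\alpha}$ | $0.412$ |

Section 2 reviews earlier work and Section 3 fixes the definitions. Sections 4 and 5 state the results. Section 6 works through a daily example, and Section 7 discusses limitations. The proofs are in Appendix A.

## 2 Related Work

### 2.1 ACI and weighted ACI

Throughout, $\alpha\in(0,1/2)$ and $\gamma\in(0,1)$. At step $t$ the forecaster issues a conformal set at level $\alpha_t$, and $\mathrm{err}_t\in\{0,1\}$ records whether it misses. Weighted ACI starts from $\alpha_1=\alpha$ and sets

$$\alpha_{t+1}=\alpha_t+\gamma(\alpha-\hat e_t),\qquad \hat e_t=\sum_{s=1}^t w_{t,s}\,\mathrm{err}_s,\tag{1}$$

where the weights used at each step are nonnegative and sum to one. The usual boundary convention gives

$$\alpha_t<0\Rightarrow \mathrm{err}_t=0,\qquad \alpha_t>1\Rightarrow\mathrm{err}_t=1.\tag{2}$$

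Standard ACI has $\hat e_t=\mathrm{err}_t$. Its level stays in $[-\gamma,1+\gamma]$ (Gibbs & Candès, 2021, Lemma 4.1), so its miss rate converges to $\alpha$. The closest result to ours is that of Sanchela & Anand (2026), who prove the same convergence for $w_{t,s}\propto M^{t-s}$ with fixed $M\in(0,1)$. Wu et al. (2025) adopt general increasing weights in their ECI-integral update, but state their coverage theorems for the unweighted version.

Other modifications of ACI have guarantees of their own, including varying step sizes (Angelopoulos et al., 2024) and delayed feedback (El Halabi & Brandt, 2026). Zaffran et al. (2022), Gui et al. (2026) and Liu (2026) study the efficiency that valid methods lose on stable data. Our subject is the loss of coverage itself. We know of no earlier coverage bound for the whole class of increasing weights.

### 2.2 Tools from other areas

Lemma 1 uses the covering argument of Riesz (1932). For binary sequences, its second part is a case of the maximal theorem of Hardy & Littlewood (1930). Lemma 3 uses the Cramér–Lundberg martingale method (Asmussen & Albrecher, 2010). The construction for Proposition 3 is a relay oscillation (Tsypkin, 1984), analysed through a fluid limit as in queueing theory (Dai, 1995).

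Periodic inputs that exploit unequal weighting also underlie the counterexample to Adam of Reddi et al. (2018). The factor two in Proposition 2 recalls the jackknife+ (Barber et al., 2021), although the mechanism is different.

## 3 Weighting Schemes: Definitions and Metrics

### 3.1 Weights

We call the weights **recency weights** if $w_{t,1}\le\dots\le w_{t,t}$ for every $t$. They are **prescribed** if they are fixed before any data are seen. They are **adaptive** if the weights at step $t$ may depend on $\mathrm{err}_1,\dots,\mathrm{err}_t$.

For a sequence $x$, define the window average and the smallest window average by

$$A_{t,L}(x)=\frac1L\sum_{s=t-L+1}^t x_s,\qquad m_t(x)=\min_{1\le L\le t}A_{t,L}(x).$$

A **window rule** has $\hat e_t=A_{t,L_t}(\mathrm{err})$, so it feeds back the local miss rate over the last $L_t$ steps. Every recency weighting is a mixture of window rules:

$$\hat e_t=\sum_{L=1}^t\pi_{t,L}A_{t,L}(\mathrm{err})\ \ge\ m_t(\mathrm{err}).\tag{3}$$

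Here $\pi_{t,L}=L(w_{t,t-L+1}-w_{t,t-L})$, with $w_{t,0}=0$. These coefficients are nonnegative and sum to one.

### 3.2 Streams

(a) An **arbitrary stream** is restricted only by (2).

(b) An **exchangeable stream** has $\mathrm{err}_t=\mathbb I\{U_t\le\alpha_t\}$, where the $U_t$ are independent and uniform on $(0,1)$.

Definition (b) describes smoothed online conformal prediction exactly. Let the scores $S_t$ be exchangeable, and let the $\zeta_t$ be independent uniform variables, independent of the scores. Then the p-values

$$U_t=\frac{\#\{s\le t:S_s>S_t\}+\zeta_t\,\#\{s\le t:S_s=S_t\}}{t}$$

are independent and uniform (Vovk et al., 2003). Definition (b) also covers i.i.d. continuous scores with known quantiles.

### 3.3 Metrics and constants

The global miss rate is $r_T=T^{-1}\sum_{t\le T}\mathrm{err}_t$, and the GCR demands $\limsup_T r_T\le\alpha$. For an operating window of length $W$, the local coverage error of Sanchela & Anand (2026), in its left-window form, is

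$$\mathrm{LPICE}_T=\frac1T\sum_{t=W}^T\big(A_{t,W}(\mathrm{err})-\alpha\big)_+.$$

Our bounds involve the convex function

$$G(r)=r+(1-r)\ln(1-r)=\sum_{k\ge2}\frac{r^k}{k(k-1)}.$$

The ratio $G(r)/r$ increases from $0$ to $1$ on $(0,1)$, with slope at least $1/2$. Define $\rho_A,\rho_E\in(0,1)$ by

$$G(\rho_A)=\alpha,\qquad G(\rho_E)=\alpha\rho_E.$$

Since $r^2/2<G(r)<r^2$, we have $\sqrt\alpha<\rho_A<\sqrt{2\alpha}$ and $\alpha<\rho_E<2\alpha$. Both upper estimates are asymptotically exact as $\alpha\to0$.

## 4 Weighted ACI: An Analysis of Worst-Case Calibration

### 4.1 Recency weights do not ensure the GCR

All our upper bounds rest on one deterministic fact.

**Lemma 1.** *Let $p_1,\dots,p_T\in[0,1]$ have mean $r$. Then:*

*(i) $\sum_t(p_t-\lambda)_+\,\mathbb I\{m_t(p)\le\lambda\}\le\sum_t(\lambda-p_t)_+$ for every $\lambda\in(0,1)$;*

*(ii) $\sum_t p_t\,m_t(p)\ge T\,G(r)$.*

**Proposition 1.** *(a) For any recency weights, any stream and every $T$,*

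$$G(r_T)\le\alpha+\frac{\alpha+\gamma}{\gamma T}.$$

*In particular, $\limsup_T r_T\le\rho_A$.*

*(b) Let $n$ be an integer with $1/\alpha<n\le\alpha/(4\gamma)$. Divide time into blocks of $n$ steps, and let $\hat e_t$ be the mean error so far in the current block. There is a deterministic stream on which every level lies in $[\alpha/2,3\alpha/2]$ and*

$$\liminf_T r_T\ge G^{-1}(\alpha-1/n)-1/n.$$

**Interpretation of Proposition 1.** The largest admissible $n$ gives miscoverage $\rho_A-O(\gamma)$, so $\rho_A$ is the exact limiting worst case. Each step distributes one unit of weight, but an individual error need not receive one unit over its lifetime. A miss late in a block is forgotten before it has been fully counted.

### 4.2 On exchangeable data, prescribed weights lose at most a factor of two as $\gamma\to0$

The stream in Proposition 1(b) times its misses to the schedule. An exchangeable stream cannot do so, and a much stronger bound holds.

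**Proposition 2.** *For prescribed recency weights and an exchangeable stream, $r=\mathbb E\,r_T$ satisfies*

$$G(r)-\alpha r\le\frac{\sqrt\gamma+\gamma}{2}+\frac{\alpha^2}{2\gamma T}.\tag{4}$$

*Almost surely, $r=\limsup_T r_T$ satisfies (4) without its last term. In particular,*

$$\limsup_T r_T\le\rho_E+2\sqrt\gamma/\alpha\qquad\text{almost surely.}$$

### 4.3 The constant $\rho_E$ cannot be improved

One might expect the true constant in Proposition 2 to be $\alpha$, since the weights are independent of the data and the initial level is already correct. This is false however small the step size is.

**Proposition 3.** *For every $\gamma\in(0,1)$ and $\delta>0$, there is a prescribed window rule with bounded, eventually periodic lengths $L_t$ such that, on an exchangeable stream,*

$$\Pr\Big(\liminf_T r_T\ge\rho_E-\delta\Big)\ge1-\delta.$$

**Interpretation of Proposition 3.** Here the recursion times the misses by itself. The schedule has three stages.

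1. It amplifies a small random imbalance into a long run of either misses or successes.
2. It steers both possibilities to the same phase of an oscillation.
3. It then averages over a buffer that drops its oldest part whenever it fills (about 65% of it for $\alpha=0.1$). The oscillation locks onto this rhythm, with its misses at the times that receive little weight.

Only the first stage uses randomness. Once the oscillation is locked, no subsequent data can dislodge it.

### 4.4 Consequences for local calibration

On $[0,1]$ we have $(x-\alpha)_+\le(1-\alpha)x$, so $\mathrm{LPICE}_T\le(1-\alpha)r_T$. Conversely, a run of $k\ge W$ misses contributes at least $(1-\alpha)(k-W+1)$ to the sum defining LPICE. The misses counted in the proofs of Propositions 1(b) and 3 come in runs that can be made arbitrarily long.

Hence, for fixed $W$ and as $\gamma\to0$, the worst long-run LPICE is exactly $(1-\alpha)\rho_A$ on arbitrary streams. It is exactly $(1-\alpha)\rho_E$ for prescribed weights on exchangeable streams. For standard ACI it is at most $(1-\alpha)\alpha$.

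## 5 Adaptive Weights on Exchangeable Data

Sanchela & Anand (2026) advocate weights that respond to past errors. This freedom removes the factor-two guarantee, even if the weights remain increasing.

**Proposition 4.** *Consider an exchangeable stream.*

*(a) For each $\alpha$ and $\varepsilon>0$ there is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, all adaptive recency weights satisfy*

$$\limsup_T\mathbb E\,r_T\le\sqrt{\alpha/\ln2}+\varepsilon.$$

*(b) Let $0<c<1/\sqrt{\ln2}$. For every sufficiently small $\alpha$ there is $J$ such that the adaptive window rule $\hat e_t=\min_{L\le\min(J,t)}A_{t,L}(\mathrm{err})$ satisfies $\liminf_T\mathbb E\,r_T\ge c\sqrt\alpha$ for all sufficiently small $\gamma$.*

**Interpretation of Proposition 4.** When misses are independent with a small probability $p$, the most favourable recent window shows a miss rate of about $p^2\ln2$ on average. A forecaster who always consults that window settles where $p^2\ln 2\approx\alpha$. Part (a) shows that oscillations of the level cannot make this worse to leading order.

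## 6 Case Study: Feeding Back the Daily Miss Rate

Take hourly data with the parameters of Sanchela & Anand (2026): $\alpha=0.1$, $\gamma=0.001$ and $W=24$. Suppose that the operator feeds back the miss rate since midnight. This is the rule of Proposition 1(b) with $n=24$.

A day whose misses fill its last nine hours has $\sum\hat e_t\approx2.134$. With ten hours the sum is about $2.658$. The recursion is balanced when the daily sum averages $24\alpha=2.4$, that is, at about $9.51$ misses per day. On the stream constructed in A.2, coverage is therefore about **60.4%**, and every 24-hour window is under-covered. The level gives little warning, since it never leaves $[0.05,0.15]$.

By Proposition 1(a), no recency weighting has long-run coverage below 58.7% on any stream. By (4), at this step size, no prescribed one falls below 71.5% on an exchangeable stream.

## 7 Limitations and Future Work

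The constants are exact in the limit $\gamma\to0$. We have not determined the worst case at a fixed step size. Proposition 4 is stated in expectation, and its sharpness also requires $\alpha\to0$.

The schedule of Proposition 3 is an extremal example. It has a very long warm-up, and most of its later sets are empty or unbounded. It limits what can be proved for the class, and does not describe typical behaviour.

Our upper bounds need increasing weights. They therefore do not apply to the LACI algorithm of Sanchela & Anand (2026), whose weights need not increase. Finally, our examples vary the window length. They leave open whether the GCR can fail for $w_{t,s}\propto k_{t-s}$ with one fixed nonincreasing kernel $k$.

## Appendix A: Proofs of the Theoretical Results

The level moves by at most $\gamma$ per step. So, if $\varphi$ is $K$-Lipschitz with antiderivative $\Phi$, summing Taylor's formula along (1) gives

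$$\left|\sum_{t\le T}\varphi(\alpha_t)(\hat e_t-\alpha)+\frac{\Phi(\alpha_{T+1})-\Phi(\alpha)}{\gamma}\right|\le\frac{K\gamma T}{2}.\tag{5}$$

For exchangeable streams, put $\mathrm{clip}(x)=\min(1,x_+)$ and

$$\mathcal F_t=\sigma(U_1,\dots,U_t),\qquad p_t=\mathrm{clip}(\alpha_t),\qquad \xi_t=\mathrm{err}_t-p_t,$$

with $\mathcal F_t$ trivial for $t\le0$. Then $p_t$ is $\mathcal F_{t-1}$-measurable. The $\xi_t$ are martingale differences with $|\xi_t|\le1$ and conditional variance at most $1/4$.

### A.1 Proof of Lemma 1

Take the largest $t$ with $m_t(p)\le\lambda$, and select a window $(t-L,t]$ whose average is at most $\lambda$. Repeat among the indices up to $t-L$, and continue until none qualifies. The selected windows are disjoint. Their union $V$ contains $\{t:m_t(p)\le\lambda\}$ and satisfies $\sum_V(p_t-\lambda)\le0$. Separating positive and negative parts proves (i).

The same inequality can be written as $(1-\lambda)\sum_Vp_t\le\lambda\sum_V(1-p_t)$, and the right side is at most $\lambda T(1-r)$. Hence

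$$\sum_tp_tm_t(p)\ge\int_0^r\sum_tp_t\,\mathbb I\{m_t(p)>\lambda\}\,d\lambda\ge T\int_0^r\Big(r-\frac{\lambda(1-r)}{1-\lambda}\Big)d\lambda=T\,G(r).\qquad\blacksquare$$

### A.2 Proof of Proposition 1

**(a)** We may assume $r_T>0$. Let $T'\le T$ be the time of the last miss. By (2), $\alpha_{T'}\ge0$, so $\alpha_{T'+1}\ge-\gamma$. Applying Lemma 1(ii) to the errors, and then (3) and (1), gives

$$T'G(r_{T'})\le\sum_{t\le T'}\hat e_t=\alpha T'+\frac{\alpha-\alpha_{T'+1}}\gamma\le\alpha T+\frac{\alpha+\gamma}{\gamma}.$$

Since $Tr_T=T'r_{T'}$ and $G(r)/r$ increases, we also have $TG(r_T)\le T'G(r_{T'})$.

**(b)** A block of $n-k$ successes followed by $k$ misses has total feedback

$$H(k)=\sum_{j=1}^k\frac{j}{n-k+j}\le1+\int_0^k\frac{x\,dx}{n-k+x}=1+nG(k/n).$$

As $H(0)=0$ and $H(n)=n$, some $k$ satisfies $H(k)\le\alpha n<H(k+1)$. For this $k$ we have $G((k+1)/n)>\alpha-1/n$.

Give a block $k$ final misses if its initial level is at most $\alpha$, and $k+1$ otherwise. The net change of level is nonnegative in the first case, negative in the second, and at most $\gamma n$ in size. By induction, every block starts within $\gamma n$ of $\alpha$. All levels therefore lie within $2\gamma n\le\alpha/2$ of $\alpha$.

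To realise these errors, use a fixed, strictly increasing quantile function. Take the score at its $(1-\alpha/4)$-quantile for a miss and at its $(1-2\alpha)$-quantile for a success. The long-run miss rate is at least $k/n$. $\blacksquare$

### A.3 Proof of Proposition 2

Apply (5) with $\varphi=\mathrm{clip}$ and $\Phi(x)=\int_0^x\varphi\ge0$. This gives

$$\sum_{t\le T}p_t\hat e_t\le\alpha\sum_{t\le T}p_t+\frac{\alpha^2}{2\gamma}+\frac{\gamma T}2.$$

By (3), $\hat e_t\ge m_t(p)+\Xi_t$, where $\Xi_t=\sum_L\pi_{t,L}A_{t,L}(\xi)$. Let $\bar p$ be the mean of $p_1,\dots,p_T$. Lemma 1(ii) yields

$$G(\bar p)-\alpha\bar p\le\frac{\alpha^2}{2\gamma T}+\frac\gamma2-\frac1T\sum_{t\le T}p_t\Xi_t.\tag{6}$$

The last term is small because the level barely moves over a short window, while the noise averages out over a long one. Precisely, $p_{t-L+1}$ is $\mathcal F_{t-L}$-measurable and $|p_t-p_{t-L+1}|\le\min(\gamma L,1)\le\sqrt{\gamma L}$. Given $\mathcal F_{t-L}$, the average $A_{t,L}(\xi)$ has mean zero and variance at most $1/(4L)$. Therefore

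$$\big|\mathbb E[p_tA_{t,L}(\xi)\mid\mathcal F_{t-L}]\big|\le\sqrt\gamma/2.\tag{7}$$

The $\pi_{t,L}$ are deterministic, so $\mathbb E\,p_t\Xi_t\ge-\sqrt\gamma/2$. Take expectations in (6). Jensen's inequality and $\mathbb E\bar p=\mathbb Er_T$ give (4).

For the almost sure statement, fix $x>0$ and put $h=\lceil\sqrt T\rceil$. By Azuma's inequality, the probability that $|A_{t,L}(\xi)|>x$ for some $h<L\le t\le T$ is at most $2T^2e^{-hx^2/2}$.

For the shorter windows, let $Z_t=p_t\sum_{L\le \min(h,t)}\pi_{t,L}A_{t,L}(\xi)$. Then $|Z_t|\le1$, and (7) gives $\mathbb E[Z_t\mid\mathcal F_{t-h}]\ge-\sqrt\gamma/2$. Along each residue class modulo $h$, the variables $Z_t-\mathbb E[Z_t\mid\mathcal F_{t-h}]$ with $t\le T$ are at most $h$ martingale differences bounded by $2$. The probability that some class has sum below $-xh$ is at most $he^{-hx^2/8}$.

Both probabilities are summable in $T$, and $x$ is arbitrary. By the Borel–Cantelli lemma, $\liminf_T T^{-1}\sum_{t\le T} p_t\Xi_t\ge-\sqrt\gamma/2$ almost surely. Also $r_T-\bar p\to0$ almost surely, so the claim follows from (6).

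Finally, if $r\ge\rho_E$, the slope bound on $G(r)/r$ gives $G(r)-\alpha r\ge r(r-\rho_E)/2\ge\alpha(r-\rho_E)/2$. Together with $(\sqrt\gamma+\gamma)/2\le\sqrt\gamma$, this proves the last assertion. $\blacksquare$

### A.4 Proof of Proposition 3

We first describe the recursion on a long time scale $N$. On this scale the interval $[0,1]$ shrinks to a point, so (2) determines almost all errors.

Fix $u_-<u_0<u_+$. Let $\ell$ be a right-continuous, piecewise affine function on $[u_0,u_+]$, bounded away from zero, with $u-\ell(u)\ge u_-$. For a measurable $e:[u_-,u_+]\to[0,1]$, put

$$a(u)=\frac1{\ell(u)}\int_{u-\ell(u)}^ue,\qquad y(u)=y_0+\int_{u_0}^u(\alpha-a).$$

We call $(e,y)$ a *path* with initial data $(c,y_0)$, where $c\in\{0,1\}$, if $e=c$ on $[u_-,u_0]$, $e=1$ a.e. on $\{y>0\}$, and $e=0$ a.e. on $\{y<0\}$. The path is *regular* if $a\ne\alpha$ at every zero of $y$.

**Lemma 2.** *Let $(e,y)$ be a regular path. For scales $N\to\infty$, put $t(u)=t_N+\lfloor Nu\rfloor$ with integer origins $t_N$. For each $N$, take any run of a window rule obeying (2). Suppose that:*

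- *$L_{t(u)}/N\to\ell(u)$ for a.e. $u\in[u_0,u_+]$;*
- *$\alpha_{t(u_0)}/(\gamma N)\to y_0$;*
- *all but $o(N)$ of the errors between $t(u_-)$ and $t(u_0)$ equal $c$.*

*Then $\alpha_{t(u)}/(\gamma N)\to y(u)$ uniformly on $[u_0,u_+]$.*

*Proof.* After linear interpolation, the rescaled levels are $1$-Lipschitz. So every subsequence has a further subsequence along which they converge uniformly and $u\mapsto\mathrm{err}_{t(u)}$ converges weak-$*$ in $L^\infty$. The window averages then converge a.e. By bounded convergence and (2), the limit is a path with initial data $(c,y_0)$.

It remains to show that this path is the given one. Let $v$ be the last time up to which their functions $e$ agree a.e., and suppose $v<u_+$. The two paths share $y(v)$ and $a(v)$, and both functions $a$ are right-continuous. By regularity, $y(v)\neq0$ or $a(v)\ne\alpha$. In either case the two functions $y$ have the same strict sign just after $v$. The functions $e$ then agree beyond $v$, a contradiction. $\blacksquare$

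By (2), on a compact interval where $y<0$, all errors equal $0$ once $N$ is large. On one where $y>0$, they all equal $1$.

We now build the schedule for a large integer $N$. Implied constants may depend on $\alpha$ and $\gamma$.

**Stage 1: creating a long run.** Choose $t_0\in\{N^5,N^5+1\}$ such that $\alpha t_0$ is at distance at least $\alpha/2$ from the integers. This is possible because the two candidate values differ by $\alpha<1/2$. Run standard ACI ($L_t=1$) up to $t_0$. Then

$$\alpha_{t_0+1}-\alpha=\gamma\Big(\alpha t_0-\sum_{t\le t_0}\mathrm{err}_t\Big),$$

so $|p_{t_0+1}-\alpha|\ge\gamma\alpha/2$. The level is bounded up to this time, so the sum of $\mathrm{err}_t-\alpha$ over any subinterval of $[1,t_0]$ is $O(1)$.

For the next $N^2$ steps take $L_t=t$. Here $|\hat e_t-\alpha|=O(N^{-3})$, so the level moves by $O(1/N)$ in total. Let $D$ be the sum of $\mathrm{err}_t-\alpha$ over these steps. Chebyshev's inequality applied to $\sum\xi_t$ shows that the event

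$$\mathcal E_N=\{|D|\ge\gamma\alpha N^2/4\}$$

has probability tending to one. The rest of the proof is deterministic on $\mathcal E_N$.

For the next $N$ steps, average all errors after time $t_0-\lfloor N^{5/2}\rfloor$. Then $\hat e_t-\alpha=(D+O(N))/L_t$ has the sign of $D$ and size $\Theta(N^{-1/2})$. The level therefore moves monotonically. After $O(\sqrt N)$ steps it is below $0$ if $D>0$, and above $1$ if $D<0$.

At time $T_N=t_0+N^2+N$, the level is thus $O(\sqrt N)$, and all but $O(\sqrt N)$ of the last $N$ errors equal one value $c\in\{0,1\}$. These are the initial data $(c,0)$ of Lemma 2, with origin $T_N$, $u_-=-1$ and $u_0=0$.

**Stage 2: merging the two cases.** Take $\ell=1$ on $[0,1)$.

- If $c=0$, then $e=1$ and $y=\alpha u-u^2/2$ on $(0,2\alpha)$. Afterwards $e=0$ and $a=2\alpha$, so $y(1)=-\alpha(1-2\alpha)$.
- If $c=1$, then $e=0$ and $y=u^2/2-(1-\alpha)u<0$ on $(0,1]$, so $y(1)=-(1-2\alpha)/2$.

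In both cases $e=0$ on $(2\alpha,1]$. From time $1$, take a constant length $\ell=d\le1-2\alpha$. Then $a=0$ until $y$ reaches zero, which happens at time $v_c$, where

$$v_0=2-2\alpha\ <\ v_1=1+\frac{1-2\alpha}{2\alpha}.$$

Choose $d=(v_1-v_0)/(2k)$, with the integer $k$ large enough that $d\le1-2\alpha$.

We claim that from $v_0$ the path with $c=0$ has period $2d$. Put $s=(u-v_0)/d$. As above, $e=1$ for $0<s<2\alpha$, at the end of which $y=0$. Continue with $e=0$. Then $a=2\alpha$ up to $s=1$, after which $a$ falls linearly to $0$ at $s=1+2\alpha$ and stays there. Hence $\int_0^2a\,ds=2\alpha$, so $y=0$ at $s=2$. On $[2\alpha,2]$ the function $y$ is convex and initially decreasing, so it is negative in the interior, as a path requires. At $s=2$ the window again contains no misses. This proves the claim.

After $k$ periods this path reaches time $v_1$. With $\sigma=(1-2\alpha)d$, both paths therefore satisfy

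$$e=0,\qquad y(u)=-\alpha(v_1-u)\qquad\text{on }[v_1-\sigma,v_1].\tag{8}$$

Both are regular, since $a\in\{0,2\alpha,1\}$ at their zeros. Rescale time and $y$ by $1/\sigma$, and shift the interval in (8) to $[0,1]$.

**Stage 3: locking the oscillation.** Put $B=1/(1-\rho_E)$ and $b=B-1$. The equation defining $\rho_E$ becomes

$$\ln B=(1-\alpha)b.\tag{9}$$

For a small $\varepsilon>0$, let $P=B+\varepsilon$ and $Q=B\exp(\alpha(1+\varepsilon)/b)$. We need two estimates:

$$P<Q<P+1,\qquad 2<\frac{\ln B}{\alpha}<3.\tag{10}$$

For the first, by continuity it suffices to treat $\varepsilon=0$, where $Q>B$ is clear. The inequality $\ln B>2b/(B+1)$ and (9) give $\alpha/b<1/(B+1)<\ln(1+1/B)$. Hence $Q<B+1$.

For the second, put $x=\ln B$, so that $1-\alpha=x/(e^x-1)$. This function decreases in $x$ and is below $1/2$ at $x=2$, so $x<2$. The bounds $1-x/2<x/(e^x-1)<1-x/2+x^2/12$ then give $x/3<\alpha<x/2$.

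One period of the schedule is the interval $[Q-P,Q]$ with $\ell(u)=u$, so that every window starts at time $0$. Suppose that $e=0$ on $[0,Q-P]$ and

$$y(Q-P)=-\alpha(\tau-Q+P),$$

with $\tau$ close to $1$. Then $y$ rises to zero at time $\tau$, where $a=0$. Next $e=1$, and

$$a(u)=1-\tau/u,\qquad y(u)=\tau\ln(u/\tau)-(1-\alpha)(u-\tau).$$

This function $y$ is strictly concave. By (9), it returns to zero at $B\tau$, where $a=\rho_E>\alpha$. Afterwards $e=0$, and

$$a(u)=b\tau/u,\qquad y(u)=\alpha(u-B\tau)-b\tau\ln\frac u{B\tau}.$$

In particular, $y(Q)=-\alpha(f(\tau)-Q+P)$, where

$$f(\tau)=B\tau-P+\frac{b\tau}\alpha\ln\frac Q{B\tau}.$$

The choice of $Q$ gives $f(1)=1$. So, for $\tau$ near $1$, (10) gives $y(Q)<0$, and convexity gives $y<0$ on $(B\tau,Q]$. The formulas above therefore define a regular path. Since $B\tau<P$, we have $e=0$ on $[P,Q]$. After shifting time by $P$, we are back in the initial situation with $f(\tau)$ in place of $\tau$.

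By (9) and (10),

$$f'(1)=B+1+\varepsilon-\frac b\alpha=2+\varepsilon-\frac{\ln B}\alpha\in(-1,1).$$

Thus $f$ maps $[1-\eta,1+\eta]$ into its interior for every sufficiently small $\eta>0$.

**Returning to discrete time.** Put

$$n=\lfloor P\sigma N\rfloor,\quad N'=n/P,\quad n_0=\lceil(Q-P)N'\rceil,\quad t_*=T_N+\lfloor N(v_1-\sigma)\rfloor.$$

For $T_N<t<t_*+n_0$, use $L_t=\lceil N\ell((t-T_N)/N)\rceil$, with $\ell$ from Stage 2 in its original units. For $i\ge0$, period $i$ consists of the steps with $n_0\le t-t_*-in<n_0+n$, and it uses $L_t=t-t_*-in$. This schedule is prescribed, bounded and eventually periodic.

Say that period $i$ *starts well* if two conditions hold at its first step. All earlier errors after time $t_*+in$ are zero, and the level equals $-\gamma N'\alpha(\tau-Q+P)$ for some $\tau\in[1-\eta,1+\eta]$. By (8) and Lemma 2, period $0$ starts well throughout $\mathcal E_N$ when $N$ is large.

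We claim that for large $N$, on every stream, a period that starts well contains a run of at least $b(1-2\eta)N'$ misses and is followed by a period that starts well. Otherwise, take counterexamples with $N\to\infty$ along which $\tau$ converges. By Lemma 2, their rescaled levels converge uniformly to the path of Stage 3. That path is positive on $(\tau,B\tau)$, is negative on $[P,Q]$, and has $|f(\tau)-1|<\eta$. Both conclusions then hold for large $N$, a contradiction.

By induction, on $\mathcal E_N$,

$$\liminf_Tr_T\ge\frac{b(1-2\eta)}{B+\varepsilon}.$$

Since $b/B=\rho_E$, it remains to choose $\varepsilon$ small, then $\eta$ small, and then $N$ large. $\blacksquare$

### A.5 Proof of Proposition 4

For $0<\lambda<p\le1$, let $R>0$ solve $\lambda R=p(1-e^{-R})$, and put $\theta(p,\lambda)=\lambda R$. For $p\le\lambda$, put $\theta=0$. Let $I$ be the infimum over $L\ge1$ of the mean of the first $L$ terms of an i.i.d. Bernoulli($p$) sequence.

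**Lemma 3.**

*(i) $\theta$ is continuous in $p$, and $1\le\partial\theta/\partial p\le2$ for $p>\lambda$. In particular, $\theta\le2(p-\lambda)_+$.*

*(ii) $\int_0^p\theta(p,\lambda)\,d\lambda=p^2\ln2$.*

*(iii) $\Pr(I>\lambda)\ge\theta(p,\lambda)$.*

*(iv) $\mathbb EI\le(\ln2+o(1))p^2$ as $p\to0$.*

*Proof.* (i) We have $p/\lambda=R/2+(R/2)\coth(R/2)$. This tends to $1$ as $R\to0$. Its derivative in $R$ lies in $[1/2,1]$, because $0\le(x\coth x)'\le1$ for $x>0$.

(ii) Put $l=\lambda/p=(1-e^{-R})/R$. Integration by parts and Frullani's integral give

$$\int_0^1(1-e^{-R})\,dl=\int_0^\infty\frac{e^{-R}-e^{-2R}}R\,dR=\ln2.$$

(iii) We may assume $\lambda<p<1$. Up to a null set, $I>\lambda$ means that the first term is $1$ and that a walk $X$ started at $1-\lambda$ then stays positive. The steps of $X$ are $1-\lambda$ with probability $p$, and $-\lambda$ otherwise. By $\ln(1+x)\ge x/(1+x/2)$ and (i),

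$$\ln\Big(1+\frac\theta{1-p}\Big)\ge\frac{\theta}{1-p+\theta/2}\ge\frac\theta{1-\lambda}.$$

Since $pe^{-R}=p-\theta$, it follows that $pe^{-R}+(1-p)e^{\theta/(1-\lambda)}\le1$. So $e^{-RX/(1-\lambda)}$ is a supermartingale, and $X$ reaches $(-\infty,0]$ with probability at most $e^{-R}$. Hence $\Pr(I>\lambda)\ge p(1-e^{-R})=\theta$.

(iv) Fix $l\in(0,1)$, put $\lambda=lp$, and take $R'>R$. One step multiplies the conditional mean of $e^{-R'X}$ by $1+p(lR'-1+e^{-R'})+O(p^2)$, which exceeds $1$ for small $p$. Stop $X$ when it first becomes nonpositive. The stopped submartingale starts at $e^{-R'(1-\lambda)}$, is bounded by $e^{R'\lambda}$, and tends to zero if it never stops. It therefore stops with probability at least $e^{-R'}$.

Letting $R'\downarrow R$ gives $\limsup_{p\to0}\Pr(I>lp)/p\le1-e^{-R}$. These ratios are at most $1$, and $I\le p$ almost surely. The reverse Fatou lemma and (ii) finish the proof. $\blacksquare$

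Both parts of the proposition use the following coupling. Fix $J$ and $t\ge J$. Put $p'=p_{t-J+1}$ and $z_s=\mathbb I\{U_s\le p'\}$ for $t-J<s\le t$. Given $\mathcal F_{t-J}$, the $z_s$ are i.i.d. Bernoulli($p'$). Since $|p_s-p'|\le\gamma J$, they all equal the corresponding errors, except with probability at most $\gamma J^2$. Put $I_t=\min_{L\le J}A_{t,L}(z)$.

**(a)** Let $q=\sqrt{\alpha/\ln2}\in(\alpha,1)$ and $0<\delta<1-q$. Define

$$\varphi(x)=\mathrm{clip}\Big(\frac{x-q}\delta\Big),\qquad g(p,m)=\int_0^{\min(m,q)}\theta(p,\lambda)\,d\lambda.$$

The function $g$ takes values in $[0,1]$. It is $2$-Lipschitz in $p$ and $1$-Lipschitz in $m$. We have $\varphi(\alpha_t)=\varphi(p_t)$, and $\Phi(x)=\int_0^x\varphi$ is nonnegative with $\Phi(\alpha)=0$. So (5) gives

$$\sum_{t\le T}\varphi(p_t)(\hat e_t-\alpha)\le\frac{\gamma T}{2\delta}.\tag{11}$$

*Removing the noise.* Let $\Delta_t=\max_{J<L\le t}|A_{t,L}(\xi)|$, with $\Delta_J=0$. Azuma's inequality gives $\Pr(\Delta_t>x)\le\sum_{L>J}2e^{-Lx^2/2}$. Hence $\mathbb E\Delta_t\le\kappa_J$ for a universal sequence $\kappa_J\to0$.

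Let $m'$ be the value of $m_t(p)$ after the last $J$ entries of $p$ are replaced by $p'$. It is $\mathcal F_{t-J}$-measurable and within $\gamma J$ of $m_t(p)$. When the coupling succeeds, treating $L\le J$ and $L>J$ separately in (3) gives

$$\hat e_t\ge\min(I_t,m')-\gamma J-\Delta_t.$$

By Lemma 3(iii), $\mathbb E[\min(I_t,m')\mid\mathcal F_{t-J}]\ge g(p',m')$. Multiply by $\varphi(p')$, take expectations, and use the Lipschitz bounds to return from $(p',m')$ to $(p_t,m_t(p))$. For $t\ge J$ we obtain

$$\mathbb E\,\varphi(p_t)\hat e_t\ge\mathbb E\,\varphi(p_t)\,g(p_t,m_t(p))-\kappa_J-C\gamma J^2/\delta,\tag{12}$$

where $C$ is an absolute constant.

*A deterministic inequality.* Write

$$g(p_t,m_t(p))=\int_0^q\theta(p_t,\lambda)\,d\lambda-\int_0^q\theta(p_t,\lambda)\,\mathbb I\{m_t(p)\le\lambda\}\,d\lambda.$$

When $p_t\ge q$, Lemma 3(i) and (ii) bound the first integral below by $\alpha+q(p_t-q)$. By Lemmas 3(i) and 1(i), the second integrals sum over $t\le T$ to at most

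$$2\int_0^q\sum_t(\lambda-p_t)_+\,d\lambda=\sum_t(q-p_t)_+^2\le q\sum_t(q-p_t)_+.$$

Now $0\le\varphi\le1$, $\varphi$ vanishes below $q$, and $\varphi(p)(p-q)\ge(p-q)_+-\delta$. Therefore

$$\sum_{t\le T}\varphi(p_t)\big(g(p_t,m_t(p))-\alpha\big)\ge q\sum_{t\le T}(p_t-q-\delta).\tag{13}$$

Combining (11), (12) and (13) gives

$$q\Big(\limsup_T\mathbb Er_T-q-\delta\Big)\le\frac\gamma{2\delta}+\kappa_J+\frac{C\gamma J^2}\delta.$$

Choose $\delta$ small, then $J$ large, and then $\gamma_0$ small.

**(b)** Take $c<c'<1/\sqrt{\ln2}$, and now put $q=c'\sqrt\alpha$. Let $\mu_J(p)$ be the conditional mean of $I_t$ when $p'=p$. It is nondecreasing in $p$, and it decreases to $\mathbb EI$ as $J\to\infty$. By Lemma 3(iv), for small $\alpha$ we can fix $J$ with $\beta:=\alpha-\mu_J(q)>0$.

Under the stated rule, a success gives $\hat e_t=0$, and $J$ consecutive misses give $\hat e_t=1$. By (2), the level is therefore bounded. Apply (5) with $\varphi(x)=(q-\mathrm{clip}(x))_+$ to get

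$$\limsup_T\frac1T\sum_{t\le T}\mathbb E\,\varphi(p_t)(\alpha-\hat e_t)\le\frac\gamma2.$$

For $t\ge J$, the coupling gives

$$\mathbb E\,\varphi(p_t)(\alpha-\hat e_t)\ge\mathbb E\,\varphi(p')\big(\alpha-\mu_J(p')\big)-2\gamma J^2\ge\beta\,\mathbb E(q-p_t)_+-3\gamma J^2.$$

Hence $\liminf_T\mathbb Er_T\ge q-4\gamma J^2/\beta$, which exceeds $c\sqrt\alpha$ for all sufficiently small $\gamma$. $\blacksquare$
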